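# Gromov Hyperbolicity of Random Shortest-Path Metrics and the Cost of Estimating It from Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Gromov hyperbolicity is a maximum over $n^4$ quadruples of points. Houedry et al. estimate it from $K$ random batches of $m$ points, and justify this for random metrics with independent distances. We determine what happens for two basic models with independent *edge lengths*. On the complete graph with independent exponential weights of mean one, the hyperbolicity is asymptotic in probability to $\frac79\cdot\frac{\log n}{n}$. On the giant component of $G(n,c/n)$, with $c>1$ fixed, it is asymptotic in probability to $\frac{\alpha(\alpha+\beta)}{2\alpha+\beta}\log n$, where $\alpha\log n$ is the typical distance and $(\alpha+2\beta)\log n$ is the diameter. In both models we also find the exponent of the number of quadruples that witness any fixed fraction in $(0,1)$ of the hyperbolicity. Consequently, when its smoothing parameter tends to infinity, the batched estimator can be consistent on these models only if $Km^4\ge n^{4-o(1)}$, which is essentially the cost of exhaustive search.

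## 1 Introduction

The hyperbolicity $\delta_X$ of a metric space [1] measures its largest violation of the four-point condition that characterizes trees. It is expensive to compute, so it is often estimated by sampling. The tree-fitting method DeltaZero of Houedry, Courty, Martin-Baillon, Chapel and Vayer [2] uses a smooth maximum over $K$ random batches of $m$ points, at cost $O(Km^4)$.

Theorem 3.3 of [2] states that $K\log m\sim\log n$ suffices when the pairwise distances are i.i.d. The authors note that a small planted configuration can defeat the estimator, and they propose extending the guarantee to more random metrics. The first candidates are obtained by drawing independent edge lengths and taking shortest paths.

**Problem 1.1 (Batched estimation on random shortest-path metrics).** Find the asymptotic value of $\delta_X$ for such metrics, and the fraction of it that random batches recover with a budget $Km^4=n^\kappa$.

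**Hyperbolicity of random graphs.** For random regular graphs, the hyperbolicity is asymptotically half the diameter, by the almost geodesic cycles of Benjamini et al. [3]. Mitsche and Prałat [4] determine it, up to at most one, for $G(n,p)$ with average degree $\gg\log^5n/(\log\log n)^2$. It is again essentially half the diameter, and they leave sparser graphs as an open problem. For $G(n,c/n)$, Narayan, Saniee and Tucci [5] use paths of degree-two vertices to find logarithmically fat triangles. The geodesic cycles of Li and Shi [6] give half the typical distance as a lower bound. We know of no earlier determination of the constant, either for $G(n,c/n)$ or for the randomly weighted complete graph.

On the sampling side, Gilbert and Yim [7] study average hyperbolicity in random graphs, and Kolbe and Pandey [8] study worst-case property testing. Our control of distances follows the neighborhood-growth arguments used for diameters by Janson [9] and by Riordan and Wormald [10].

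**Contributions.** We treat the giant component of $G(n,c/n)$, for fixed $c>1$, and the complete graph with exponential weights.

- We find the first-order asymptotics of $\delta_X$. This answers the question of [4] to first order at constant average degree $c>1$. In both models $\delta_X$ lies strictly between half the typical distance and half the diameter.
- We find the polynomial order of the number of quadruples at every intermediate level of violation.
- For a smoothing parameter tending to infinity, we bound the batched estimator for all $K$ and $m$ with $Km^4\le n^{4+o(1)}$. The bound is attained when $4\le m=n^{o(1)}$.

Section 2 defines the estimator and the models. Section 3 states the results, and Section 4 evaluates them. All proofs are in Appendix A.

## 2 Background on hyperbolicity and random metrics

Logarithms are natural and $L=\log n$. "Whp" means with probability tending to one as $n\to\infty$.

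### 2.1 From four-point defects to batched hyperbolicity

**Definition 2.1 (Defect).** For $x=(x_1,x_2,x_3,x_4)\in X^4$, the *sides* are $\ell_i=d(x_i,x_{i+1})$, with indices modulo 4. The *diagonals* are $D_1=d(x_1,x_3)$ and $D_2=d(x_2,x_4)$. Put
$$\Delta(x)=\tfrac12\big(D_1+D_2-\max\{\ell_1+\ell_3,\ \ell_2+\ell_4\}\big),\qquad \delta_X=\max_{x\in X^4}\Delta(x).$$

Let $X^1,\dots,X^K$ be independent uniform $m$-point subsets of $X$, with $m\ge4$, and let $\hat\delta=\max_k\delta_{X^k}$. The estimator of [2] is the following smoothing of $\hat\delta$, with parameter $\lambda>0$:
$$\delta^{(\lambda)}_{X,K,m}=\frac1\lambda\log\sum_{k=1}^K\ \sum_{x\in(X^k)^4}\frac{e^{\lambda(D_1+D_2)/2}}{e^{\lambda(\ell_1+\ell_3)/2}+e^{\lambda(\ell_2+\ell_4)/2}}.$$
Each summand lies between $\frac12e^{\lambda\Delta(x)}$ and $e^{\lambda\Delta(x)}$. Hence, as in [2, Proposition 3.2],
$$\hat\delta-\frac{\log2}{\lambda}\ \le\ \delta^{(\lambda)}_{X,K,m}\ \le\ \hat\delta+\frac{\log(Km^4)}{\lambda}.\tag{2.1}$$

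### 2.2 Two random shortest-path metrics

**Definition 2.2 (Sparse model).** Fix $c>1$. The space $X$ is the largest component of $G=G(n,c/n)$, with the graph distance. Let $q\in(0,1)$ solve $q=e^{-c(1-q)}$, and put
$$\alpha=\frac1{\log c},\qquad\beta=\frac1{\log(1/(cq))}.$$

The number $q$ is the extinction probability of a Poisson$(c)$ branching process. Whp $|X|=(1-q+o(1))n$, and every other component has $O(L)$ vertices [11]. Typical distances are asymptotic to $\alpha L$, and the diameter to $(\alpha+2\beta)L$ [10].

We will use that $\beta<\alpha$. Indeed, $cq$ is the solution in $(0,1)$ of $te^{-t}=ce^{-c}$, and the inequality $c-1/c>2\log c$ shows that this solution is smaller than $1/c$.

**Definition 2.3 (Mean-field model).** Give the edges of the complete graph on $X=\{1,\dots,n\}$ independent exponential weights of mean $n$, and let $d$ be the shortest-path distance.

Typical distances are asymptotic to $L$, and the diameter to $3L$ [9]. Weights of mean one give the same metric divided by $n$.

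## 3 Sharp asymptotics

### 3.1 The value of the hyperbolicity

**Theorem 3.1.** *In probability, $\delta_X/L\to a_*$, where*
$$a_*=\frac{\alpha(\alpha+\beta)}{2\alpha+\beta}\quad\text{in the sparse model},\qquad a_*=\frac79\quad\text{in the mean-field model}.$$

Both values are approached by the four corners of a cycle with equal sides. Slow neighborhood growth at the corners makes the diagonals longer than a typical distance. In the sparse model, each corner of our construction lies in the middle of a long path that carries only small trees. The mean-field construction is asymmetric: one side is a single edge, its two ends are isolated to radius about $L/2$, and the other two corners are isolated to radius about $L/18$.

### 3.2 The number of witnesses

Let $N(a)=\#\{x\in X^4:\Delta(x)\ge aL\}$. In the sparse model, define
$$I(a)=\frac{4a}{\alpha}+\frac{4(2a-\alpha)_+}{\beta}.$$
In the mean-field model, define
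$$I(a)=\begin{cases}4a,&0\le a\le1/2,\\ 8a-2,&1/2\le a\le2/3,\\ 5a,&2/3\le a\le3/4,\\ 9a-3,&a\ge3/4.\end{cases}$$
Both functions are continuous and strictly increasing, with $I(0)=0$ and $I(a_*)=4$.

**Theorem 3.2.** *In either model, for fixed $0<a<a_*$,*
$$\frac{\log N(a)}{\log n}\to4-I(a)\quad\text{in probability}.$$
*For fixed $a>a_*$, whp $N(a)=0$.*

Theorem 3.1 follows immediately. The mean-field function $I$ is not convex. Its slope drops at $a=2/3$, where configurations with one long edge become more numerous than the symmetric ones.

### 3.3 What batches recover

**Theorem 3.3.** *In either model, fix $\kappa\in[0,4]$ and let $\lambda\to\infty$.*

1. *If $Km^4\le n^{\kappa+o(1)}$, then for every $\varepsilon>0$, whp*
$$\delta^{(\lambda)}_{X,K,m}\big/\delta_X\le I^{-1}(\kappa)/a_*+\varepsilon.$$
2. *If $4\le m=n^{o(1)}$ and $K=n^{\kappa+o(1)}$, this ratio converges in probability to $I^{-1}(\kappa)/a_*$.*

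*In particular, the ratio can tend to one in probability only if $Km^4\ge n^{4-o(1)}$.*

The regime of [2] has $\lambda$ of order $L$ and $K\log m\sim L$, so that $Km^4=n^{4/K+o(1)}$. For fixed $K\ge2$, the estimator then whp recovers less than a fraction $2/K$ of $\delta_X$. If $K\to\infty$, the fraction tends to zero.

Taking shortest paths does not by itself cause this failure.

**Proposition 3.4.** *Give the complete graph i.i.d. finite weights from a fixed law whose support is bounded away from zero, and take shortest paths. If $m\ge4$, $K\to\infty$ and $\log(Km^4)/\lambda\to0$, then $\delta^{(\lambda)}_{X,K,m}-\delta_X\to0$ in probability.*

**Remark 3.5.** The mean-field statements of Theorems 3.1–3.3 also hold for i.i.d. weights $nW$, whenever the fixed law of $W$ satisfies $\mathbb P(W\le t)/t\to1$ as $t\downarrow0$. This includes $W$ uniform on $[0,1]$.

## 4 Numerical values

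The table gives the limiting fraction $I^{-1}(\kappa)/a_*$ recovered by $K=n^\kappa$ batches of fixed size. The entries are rounded evaluations of Theorem 3.3, not simulations.

| Model | $a_*$ | $K=n^{o(1)}$ | $K=n$ | $K=n^2$ | $K=n^3$ | $K=n^4$ |
|---|---|---|---|---|---|---|
| Sparse, $c=2$ | 0.92 | 0 | 0.39 | 0.78 | 0.89 | 1 |
| Mean-field | $7/9$ | 0 | 0.32 | 0.64 | 0.80 | 1 |

## 5 Conclusion and Discussion

Consistency of the batched estimator extends to shortest-path metrics on complete graphs whose weight law is bounded away from zero. For exponential or uniform weights, and for sparse Erdős–Rényi graphs, it allows no polynomial saving over exhaustive search.

This lower bound concerns uniformly sampled batches. It does not cover adaptive searches, and it does not say that the batched objective is a poor regularizer. Our constructions suggest directing the samples toward vertices whose neighborhoods grow slowly. The fluctuations of $\delta_X$, and the exact limit of the estimator for batches of polynomial size, are not determined here.

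## A Proofs of Theoretical Results

For Theorem 3.2, we prove two statements in each model, for all sufficiently small fixed $\varepsilon>0$.

**(U)** For $a>0$ (with $a\le1$ in the mean-field model), there is an event $\mathcal G$, holding whp, such that $\mathbb E[N(a)\mathbf 1_{\mathcal G}]\le n^{4-I(a)+O(\varepsilon)}$.

**(L)** For $0<a<a_*$, whp $N(a-3\varepsilon)\ge n^{4-I(a)-3\varepsilon}$.

The theorem then follows from Markov's inequality, the monotonicity of $N$ and the continuity of $I$.

### A.1 Two common lemmas

The inequalities in the first part of the next lemma are standard; see [12].

**Lemma A.1.** *Let $\Delta(x)\ge A>0$ in a finite connected graph with positive edge lengths.*

1. *Every side is at least $A$, and every diagonal is at least $2A$.*
2. *There are geodesics $P_i$ from $x_i$ to $x_{i+1}$ whose union $F$ is a cycle with four disjoint pendant paths, possibly trivial. The $i$-th pendant path joins $x_i$ to a cycle vertex $y_i$, and $\Delta(y)\ge A$.*

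*Proof.* The inequalities $D_1\le\ell_1+\ell_2$ and $D_2\le\ell_1+\ell_4$ give $2A\le D_1+D_2-\ell_2-\ell_4\le2\ell_1$. Also $2D_2\le\sum_i\ell_i\le2(D_1+D_2-2A)$, so $D_1\ge2A$. Part 1 follows by symmetry.

Break ties between geodesics by a small generic perturbation of the lengths, so that subpaths of chosen geodesics are chosen geodesics. If $P_1$ and $P_3$ shared a vertex $z$, then $D_1+D_2\le\sum_id(x_i,z)=\ell_1+\ell_3$, a contradiction. Thus opposite sides are disjoint.

The paths $P_{i-1}$ and $P_i$ meet in a path $T_i$ from $x_i$ to some vertex $y_i$. Since $T_i$ lies in both, it misses $P_{i+1}$ and $P_{i+2}$. Hence $P_i$ consists of $T_i$, an arc $C_i$ from $y_i$ to $y_{i+1}$, and $T_{i+1}$, and the four arcs form a cycle. Passing from $x$ to $y$ lowers both sums of opposite sides by the total length of the $T_i$. It lowers the sum of the diagonals by at most that much. ∎

The graph $F$ has equally many vertices and edges. Its *shape*, including the positions of the $x_i$ and $y_i$, is specified by the edge counts of the eight paths $T_i,C_i$.

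A *labelled cycle* is a sequence of $v$ distinct vertices, joined cyclically. Two cycles with different edge sets intersect in a disjoint union of paths, some of which may be single vertices. A *chord* of a cycle $C$ is a path between two distinct vertices of $C$ that has no edge and no interior vertex in $C$.

**Lemma A.2.** *Let $v=O(L)$ and fix $\gamma>0$. To each labelled $v$-cycle $C$ attach an event $A_C$ of probability $p$, and let $Y$ count the events that occur. Suppose that $\mathbb EY\ge n^\gamma$. Suppose also that, uniformly over pairs meeting in $j\ge0$ paths with $t$ vertices in total,*
$$\mathbb P(A_{C'}\mid A_C)\le(1+o(1))\,p\,n^{t-\gamma j}.$$
*Then $Y/\mathbb EY\to1$ in probability. If, given $A_C$, the cycle $C$ has some further property with probability $1-o(1)$, uniformly in $C$, then whp at least $\mathbb EY/2$ cycles satisfy both $A_C$ and that property.*

*Proof.* Fix $C$. A common path is specified by its length, its positions in the two cycles and its relative direction, which gives at most $2v^3$ choices. The other vertices of $C'$ have at most $n^{v-t}$ choices. There are $2v$ labelled cycles with the same edges as $C$. Since $n^vp\sim\mathbb EY$,
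$$\mathbb E[Y\mid A_C]\le2v+(1+o(1))\,\mathbb EY\sum_{j\ge0}(2v^3n^{-\gamma})^j=(1+o(1))\,\mathbb EY.$$
Chebyshev's inequality gives the first claim. For the second, apply Markov's inequality to the number of cycles that satisfy $A_C$ and lack the property. ∎

### A.2 Proof of Theorem 3.2: upper bound in the sparse model

Put $r=\lceil(\log L)^2\rceil$. Call a vertex *fertile* if its ball of radius $r$ has at least $L^3$ vertices, and *barren* otherwise. Let $\alpha'=\alpha+\varepsilon$.

**Lemma A.3.**

1. *Uniformly over fixed graphs $F$ on at most $L^2$ of the vertices, and sets $S\subseteq V(F)$,*
$$\mathbb P(\text{all vertices of }S\text{ are barren}\mid F\subseteq G)\le(q+o(1))^{|S|}.$$
2. *Whp any two fertile vertices are within distance $\alpha'L$.*
3. *Whp no path with $\lceil\alpha L\rceil$ edges is entirely barren, and all finite distances are $O(L)$.*

*Proof.* (1) Run breadth-first searches to depth $r$ from the vertices of $S$ in turn. Use only vertices outside $F$ that no search has reached, and stop a search as soon as it has $\lceil L^3\rceil$ vertices. At all times $n-O(L^5)$ vertices are available, and no pair is tested twice.

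Fix $\eta>0$. Choose $c'<c$ and an integer $b$ such that the offspring law $\min\{\mathrm{Poisson}(c'),b\}$ has mean $\mu>1$ and extinction probability at most $q+\eta$. For large $n$, each search, given the earlier ones, dominates this branching process until it stops. For a supercritical process with bounded offspring, the generation sizes satisfy $\lim_t Z_t/\mu^t>0$ almost surely on survival [13]. Since $\mu^r/L^3\to\infty$, each search fails to reach $L^3$ vertices with conditional probability at most $q+\eta+o(1)$. As $\eta$ is arbitrary, (1) follows.

(2) Fix $c'\in(1,c)$ with $1/\log c'<\alpha'$. Suppose a search has a current sphere of size $s\ge L^2$ and a ball of size at most $n^{2/3}$. The size of the next sphere is binomial with mean $(c-o(1))s$, so it is at least $c's$ except with probability $e^{-\Omega(L^2)}$. Whp this holds for all centers and radii.

A fertile vertex has a sphere of size at least $L^2$ at some radius at most $r$. It therefore has a sphere of size at least $\sqrt nL$ by radius $R=r+\lceil\log_{c'}(\sqrt nL)\rceil$, because until then its ball has $O(\sqrt nL^2)$ vertices.

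For any two vertices, explore both balls until their spheres first reach size $\sqrt nL$. If this happens and the balls are disjoint, the pairs between the last spheres are untested. They contain an edge except with probability $e^{-cL^2}$. So whp all fertile pairs are within distance $2R+1\le\alpha'L$.

(3) By (1), the expected number of such paths is at most $n(cq+o(1))^{\alpha L}=n^{1-\alpha/\beta+o(1)}$, which tends to zero. To bound a finite distance, split a geodesic at its first and last fertile vertices, if it has any, and use (2). ∎

Let $\mathcal G$ be the event in parts 2 and 3. On $\mathcal G$, take $x$ with $\Delta(x)\ge aL$, and take $F$, $y_i$ and $C_i$ from Lemma A.1. Write $h(z)\in[0,\infty]$ for the distance from $z$ to the fertile set, and put
$$h_i=h(x_i),\qquad s_i=(\ell_i-h_i-h_{i+1})_+.$$
By part 2,
$$d(z,z')\le h(z)+h(z')+\alpha'L.\tag{A.1}$$
Let $S$ be the union of the eight open balls in $F$ with centers $z\in\{x_i,y_i\}$ and radii $h(z)$. Its vertices are barren, and $P_i$ has at most $s_i+1$ vertices outside $S$. We claim that
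$$|V(F)\setminus S|\le4(\alpha'-a)L+4,\qquad|S|\ge4(2a-\alpha')_+L-4.\tag{A.2}$$

By (A.1), $s_i\le\alpha'L$. Moreover, if the quantities $\ell_j-h_j-h_{j+1}$ are nonnegative for both $j=i$ and $j=i+2$, then
$$s_i+s_{i+2}\le D_1+D_2-2aL-\textstyle\sum_jh_j\le2(\alpha'-a)L.\tag{A.3}$$

*Case $a\le\alpha/2$.* If $s_i$ or $s_{i+2}$ vanishes, their sum is at most $\alpha'L\le2(\alpha'-a)L$. Otherwise (A.3) applies. This proves the first inequality of (A.2), and the second is trivial.

*Case $a>\alpha/2$.* We first show that, for large $n$,
$$h(y_i)+h(y_{i+1})\le|C_i|\quad\text{for every }i,\tag{A.4}$$
where $|C_i|$ is the length of the arc. Each arc has length at least $aL$, by Lemma A.1 applied to $y$. If (A.4) fails for $i=1$, then all of $C_1$ is barren. Extend it along $C_4$ by $\min\{h(y_1),|C_4|\}-1$ edges, and along $C_2$ by $\min\{h(y_2),|C_2|\}-1$ edges. The two minima sum to at least $aL$. We obtain a barren path of length at least $2aL-2$, contradicting part 3.

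Since $h$ is 1-Lipschitz, (A.4) gives $h_i+h_{i+1}\le\ell_i$. Thus (A.3) proves the first inequality of (A.2). By (A.4), the four balls around the $y_i$ also contain disjoint pieces of the cycle, with at least $2h(y_i)-1$ vertices each. The diagonals of $y$ are at least $2aL$, so (A.1) gives $h(y_i)+h(y_{i+2})\ge(2a-\alpha')L$. This proves the second inequality.

There are $L^{O(1)}$ choices of a shape with $v=O(L)$ vertices and of such a union $S$ of eight balls. For each choice satisfying (A.2), the expected number of copies in $G$ with $S$ barren is at most
$$n^v(c/n)^v(q+o(1))^{|S|}=n^{o(1)}c^{\,v-|S|}(cq)^{|S|}\le n^{4(\alpha'-a)/\alpha-4(2a-\alpha')_+/\beta+o(1)}.$$
This proves (U). ∎

### A.3 Proof of Theorem 3.2: lower bound in the sparse model

For a fixed integer $M$, let
$$q_M=\sum_{j=1}^Me^{-cj}\frac{(cj)^{j-1}}{j!}.$$
This is the probability that a Poisson$(c)$ branching process has at most $M$ individuals, so $q_M\uparrow q$.

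Let $F$ be a graph on $O(L)$ of the vertices, and let $S\subseteq V(F)$. Define $B(F,S)$ as the event that $F\subseteq G$ and that, for every $u\in S$, the component of $u$ in $G-E(F)$ is a tree with at most $M$ vertices that meets $F$ only at $u$. Then, uniformly,
$$\mathbb P(B(F,S))=(1+o(1))(c/n)^{|E(F)|}q_M^{|S|}.\tag{A.5}$$
To see this, fix the tree sizes $j_u$. There are $(1+o(1))\prod_u n^{j_u-1}j_u^{j_u-2}/(j_u-1)!$ possible forests. Each requires $\sum_u(j_u-1)$ edges to be present and $n\sum_uj_u-O(L^2)$ pairs to be absent. Summing over the sizes gives (A.5).

**Construction.** Fix $0<a<a_*$, so that $a<\alpha$, and let $\varepsilon<a/3$. Put
$$b=\lfloor(a-\alpha/2)_+L\rfloor,\qquad s=2b+1,\qquad k=s+\lfloor(\alpha-a)L\rfloor.$$
On a labelled cycle $C$ of length $4k$, let the corners $x_i$ be the vertices in positions $ik$. Let $S$ consist of the $4s$ vertices within $b$ steps of a corner, and let $A_C=B(C,S)$. By (A.5),
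$$\mathbb EY\sim w^4,\qquad\text{where }w=c^{k-s}(cq_M)^s.$$
Take $\varepsilon<4-I(a)$, and take $M$ so large that $w^4\ge n^{4-I(a)-\varepsilon}$ for large $n$. In particular, $w\ge1$.

**Second moment.** On $A_C\cap A_{C'}$, the trees are pendant in $G$, so their edges and non-root vertices lie on no cycle. Hence $B(C\cup C',S\cup S')$ holds, and (A.5) gives
$$\mathbb P(A_{C'}\mid A_C)\le(1+o(1))\,p\prod_Q\frac{n^{|V(Q)|}}{n\,c^{|E(Q)|}q_M^{|V(Q)\cap S|}},$$
where $Q$ runs over the common paths.

Give weight $cq_M<1$ to the vertices of $S$, and weight $c$ to the other vertices of $C$. Any $k$ consecutive vertices have product $w\ge1$. Fewer than $k$ consecutive vertices have product at least $(cq_M)^s\ge c^{-(k-s)}\ge n^{a/\alpha-1}$. Each denominator is therefore at least $n^{a/\alpha}/c$, and Lemma A.2 applies.

**No shortcuts.** Condition on $A_C$ and on the trees. A chord cannot touch a tree, including its root. The pairs outside $E(C)$ that avoid the trees are still independent. So the expected number of chords of length at most $(\alpha-\varepsilon)L$ is at most
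$$(4k)^2\sum_{t\le(\alpha-\varepsilon)L}c^t/n=o(1).$$

Suppose there is no such chord. A path between two corners that leaves $C$ takes more than $b$ steps before its first chord, and more than $b$ steps after its last. Its length is thus at least $2b+(\alpha-\varepsilon)L$. For large $n$, this number is greater than $k$ and at most $2k$. Therefore the four arcs are the unique geodesics between consecutive corners, and
$$\Delta(x)\ge2b+(\alpha-\varepsilon)L-k\ge(a-\varepsilon)L-1.$$
By uniqueness, different labelled cycles of this kind give different quadruples.

Finally, by Lemma A.3(1), the expected number of entirely barren $4k$-cycles is at most $(cq+o(1))^{4k}=o(1)$. So whp all our cycles lie in components with at least $L^3$ vertices, and hence in $X$. Lemma A.2 now proves (L). ∎

### A.4 Proof of Theorem 3.2: upper bound in the mean-field model

The weights have density at most $1/n$. Thus $f$ given edges have total weight at most $B$ with probability at most
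$$(B/n)^f/f!.\tag{A.6}$$
Let $\tau_k(z)$ be the distance from $z$ to its $k$-th closest vertex, counting $z$ itself. Put $\omega=\lceil\sqrt L\rceil$, and now define $h(z)=\tau_\omega(z)$. The open ball of radius $h(z)$ around $z$ has fewer than $\omega$ vertices. Note that $L^{O(\omega)}=n^{o(1)}$. Let $\varepsilon\le1/3$ and $L'=(1+\varepsilon)L$.

**Lemma A.4.**

1. *Let $V_0$ be a fixed set of at most $L^2$ vertices. For distinct $z_1,\dots,z_j\in V_0$, with $j\le4$, and numbers $r_i\in[0,2L]$,*
$$\mathbb P\big(h(z_i)\ge r_i\text{ for all }i\ \big|\ \text{the weights inside }V_0\big)\le(2\omega)^je^{-\sum_i r_i}.$$
2. *Whp $d(z,z')\le h(z)+h(z')+L'$ for all $z,z'$.*
3. *Whp $h\le L'$ everywhere, and every geodesic has weight at most $4L$ and at most $20L$ edges.*
4. *Whp $\sum_ih(z_i)\le L'$ whenever at most four distinct vertices $z_i$ lie in a tree that has at most $6\omega$ vertices and all edge weights at most $4L$.*

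*Proof.* (1) Run Dijkstra's algorithm from the $z_i$ in turn, stopping each run at $\omega$ vertices. Apart from its root, a run uses only vertices outside $V_0$ that earlier runs did not reach. Its edges are therefore unexamined, and its stopping radius is at least $h(z_i)$.

With $k$ vertices reached, the next arrives at rate at least $k\rho$, where $\rho=1-O(L^2/n)$. A sum of independent exponentials of rates $1,\dots,\omega-1$ is distributed as the maximum of $\omega-1$ standard exponentials. So the run lasts at least $r_i$ with conditional probability at most $\omega e^{-\rho r_i}\le2\omega e^{-r_i}$.

(2) We follow [9]. Put $J=\lceil\sqrt nL\rceil$. The increments $\tau_{k+1}(z)-\tau_k(z)$ are independent exponentials of rates $\nu_k=k(n-k)/n$. For $\theta=\sqrt\omega$ and large $n$,
$$\log\mathbb Ee^{\theta(\tau_J-\tau_\omega)}\le\sum_{k=\omega}^{J-1}\Big(\frac\theta{\nu_k}+\frac{\theta^2}{\nu_k^2}\Big)\le\theta\big(\tfrac12+o(1)\big)L+O(1).$$
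Since $\theta\to\infty$, Markov's inequality and a union bound show that whp $\tau_J(z)\le h(z)+(\frac12+\frac\varepsilon3)L$ for all $z$.

Now explore the $J$ closest vertices to $z$ and the $J$ closest to $z'$. If the two sets meet, then $d(z,z')\le\tau_J(z)+\tau_J(z')$. Otherwise, all that is known about an edge $uu'$ between them is that its weight exceeds
$$\max\{\tau_J(z)-d(z,u),\ \tau_J(z')-d(z',u')\}.$$
The $J^2$ excesses are independent exponentials of mean $n$. Except with probability $e^{-L^2}$, one of them is at most 1, and then $d(z,z')\le\tau_J(z)+\tau_J(z')+1$. A union bound proves (2).

(3) Part 1 and a union bound give $h\le L'$ whp. Part 2 then bounds all distances by $3L'\le4L$. By (A.6), the expected number of paths with $k=\lceil20L\rceil$ edges and weight at most $4L$ is at most $n(4L)^k/k!=o(1)$.

(4) There are at most $(en)^t$ trees with $t$ vertices, and each satisfies the weight condition with probability at most $(4L/n)^{t-1}$. For $t\le6\omega$, there are $n^{o(1)}$ choices of the $z_i$ in the tree and of the integers $r_i=\lfloor h(z_i)\rfloor\le2L$. A violation has $\sum_i r_i\ge L'-4$. By part 1, the probability that part 3 holds and a violation exists is at most $n^{1+o(1)}e^{-L'}=o(1)$. ∎

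Let $\mathcal G$ be the event in parts 2–4. On $\mathcal G$, take $x$ with $\Delta(x)\ge aL$, and define
$$h_i=h(x_i),\qquad H=\sum_ih_i,\qquad u_i=\ell_i-h_i-h_{i+1},\qquad\Phi=\sum_i(u_i)_+-H.$$
Call side $i$ *covered* if $u_i<0$. Its geodesic then lies in the open balls of radii $h_i$ and $h_{i+1}$ around its ends, so it has fewer than $2\omega$ vertices. By part 4, the $h_i$ at the corners of any run of at most three consecutive covered sides sum to at most $L'$.

**Lemma A.5.** *On $\mathcal G$, if $0<a\le1$ and $\Delta(x)\ge aL$, then $\Phi\le(4-I(b))L'$, where $b=a/(1+\varepsilon)$.*

*Proof.* Measure lengths in units of $L'$, so that $\Delta(x)\ge b$. Lemmas A.1 and A.4(2) give
$$\ell_i\ge b,\qquad h_i+h_{i+2}\ge2b-1,\qquad u_i\le1,\qquad u_i+u_{i+2}\le2-2b.$$
If $b\le1/2$, then $(u_i)_++(u_{i+2})_+\le2-2b$, so $\Phi\le4-4b$.

Let $b>1/2$, and note that $H\ge4b-2$. Up to symmetry there are four cases.

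- *No side is covered.* Then $\Phi\le4-4b-H\le6-8b$.
- *Only side 1 is covered.* Then $h_1+h_2\le1$, so $h_3+h_4\ge(4b-3)_+$. Hence
$$\Phi\le4-4b-u_1-H=4-4b-\ell_1-h_3-h_4\le4-5b-(4b-3)_+.$$
- *Only sides 1 and 2 are covered.* Then $h_1+h_2+h_3\le1$, so $h_2\le2-2b$. Hence
$$\Phi\le4-4b-u_1-u_2-H=4-4b-\ell_1-\ell_2+h_2-h_4\le6-8b.$$
- *Sides 1 and 3 are covered.* Then $H>\ell_1+\ell_3\ge2b>1$, so no third side is covered. Hence $\Phi\le2-2b-H\le2-4b\le6-8b$.

On $[1/2,1]$ we have $\max\{6-8b,\ 4-5b-(4b-3)_+\}=4-I(b)$. ∎

It remains to count. Take $F$ from Lemma A.1. On each $P_i$, mark the edges having an endpoint at distance less than $h_i$ from $x_i$, or less than $h_{i+1}$ from $x_{i+1}$. At most $8\omega$ edges are marked, and each has weight at most $4L$. The unmarked edges of $F$ have total weight at most $B=\lceil\sum_i(u_i)_+\rceil$.

Fix the shape, the marked edges, $B$, and the integers $r_i=\lfloor h_i\rfloor$. There are $n^{o(1)}$ choices, and Lemma A.5 lets us keep only those with $B-\sum_i r_i\le(4-I(b))L'+5$. Suppose the shape has $v$ vertices and $f$ unmarked edges. By (A.6) and Lemma A.4(1), the expected number of copies that satisfy the weight conditions and $h(x_i)\ge r_i$ is at most
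$$n^v\Big(\frac{4L}n\Big)^{v-f}\frac{(B/n)^f}{f!}\,(2\omega)^4e^{-\sum_i r_i}\le n^{o(1)}e^{B-\sum_i r_i}\le n^{4-I(a)+O(\varepsilon)}.$$
This proves (U). ∎

### A.5 Proof of Theorem 3.2: lower bound in the mean-field model

Fix $0<a<7/9$ and $\varepsilon<\min\{a/3,\ 1/18,\ (4-I(a))/3\}$.

**Construction.** We use labelled cycles with four corners $x_i$, to which we assign radii $\eta_i\ge0$. Sides have one of two types.

- An *ordinary* side $i$ has a parameter $\sigma_i>0$. It starts with an edge of weight in $[\eta_iL,\eta_iL+1]$. It continues with a *middle path* of $k_i=\lceil\sigma_iL\rceil$ edges and total weight at most $k_i$. It ends with an edge of weight in $[\eta_{i+1}L,\eta_{i+1}L+1]$.
- A *direct* side is a single edge of weight in $[aL,aL+1]$.

The event $A_C$ requires these conditions. It also requires every edge outside $C$ that joins $x_i$ to a non-corner to have weight at least $\eta_iL$.

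For $a\le2/3$, all sides are ordinary, with
$$\eta_i=(a-\tfrac12)_+,\qquad\sigma_i=1-a.$$
For $a>2/3$, side 1 is direct and the other three are ordinary. Put $\eta=\min\{2a-1,\frac12-\varepsilon\}$ and $\zeta=2a-1-\eta$, so that $0\le\zeta<1/9$. Take
$$\eta_1=\eta_2=\eta,\qquad\eta_3=\eta_4=\zeta,\qquad\sigma_2=\sigma_4=1-a,\qquad\sigma_3=a-2\zeta.$$

In both cases, with $\ell=\max\{a,1-a\}$, every side has weight at most $\ell L+O(1)$, and
$$1+\eta_i+\eta_{i+2}=\ell+a\le2\ell.\tag{A.7}$$

Let $v$ be the number of vertices of the cycle, and put $g_i=k_i^{k_i}/k_i!=n^{\sigma_i+o(1)}$. Sums and products involving $\sigma_i$ or $g_i$ run over ordinary sides. The conditions in $A_C$ concern disjoint sets of edges, and (A.6) is asymptotically an equality when $B=O(L)$. Therefore
$$p\sim n^{-v}\prod_i g_i\prod_i n^{-\eta_i},\qquad\mathbb EY=n^{\sum\sigma_i-\sum\eta_i+o(1)}.$$
The exponent $\sum\sigma_i-\sum\eta_i$ equals $4-I(a)$ in the first case. In the second it equals $4-5a-2\zeta\ge4-I(a)-2\varepsilon$.

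**Second moment.** For a subpath $Q$ of the cycle, put
$$\varphi(Q)=1+\sum_{\text{middle paths contained in }Q}\sigma_i-\sum_{x_i\in Q}\eta_i.$$
This takes finitely many values, and we check that all are positive. In the first case $\sigma_i\ge\eta_i$, so $\varphi(Q)\ge1-\eta_1>0$. In the second case, suppose first that $Q$ contains $x_1$ or $x_2$. Each of $x_3,x_4$ that lies in $Q$ can be charged to a different ordinary side contained in $Q$, and every $\sigma_i$ exceeds $\zeta$. Hence $\varphi(Q)\ge1-2\eta>0$. If $Q$ contains neither $x_1$ nor $x_2$, then $\varphi(Q)\ge1-2\zeta>0$.

Condition on $A_C$ and on the weights of $C$. Every other weight is then a deterministic shift plus an independent exponential *excess* of mean $n$. The shift is $\eta_iL$ for an edge from $x_i$ to a non-corner, and zero otherwise. All these weights still have density at most $1/n$. For a second cycle $C'$, we obtain the following bounds on disjoint sets of edges.

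- An edge of $C'$ outside $C$ falls in a prescribed unit interval with probability at most $1/n$.
- A middle path of $C'$ with $f\ge1$ edges outside $C$ meets its condition with probability at most $(k_i/n)^f/f!\le g_in^{-f}$.
- If the $i$-th corner of $C'$ is not on $C$, its edges to vertices outside $C\cup C'$ meet their condition with probability $(1+o(1))n^{-\eta_i}$.

Dropping all other conditions gives
$$\mathbb P(A_{C'}\mid A_C)\le(1+o(1))\,p\prod_Qn^{|V(Q)|-\varphi(Q)+o(1)},$$
where the common paths $Q$ are viewed as subpaths of $C'$. So Lemma A.2 applies.

**No shortcuts.** Given $A_C$, the following properties hold with probability $1-o(1)$.

- Every middle path has weight at least $k_i-\varepsilon L$. By (A.6), each fails with probability $O(n^{-\varepsilon})$.
- Every edge outside $C$ that joins two corners has weight greater than $4L$.
- Every chord has total excess greater than $(1-\varepsilon)L$. By (A.6), the expected number of exceptions is at most $v^2e^{(1-\varepsilon)L}/n=o(1)$.

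Assume these properties, and take a path between distinct corners $x_i$ and $x_j$ that is not contained in $C$. We claim that its weight is at least $(1+\eta_i+\eta_j-\varepsilon)L$. This is clear if it uses an edge outside $C$ joining two corners. Otherwise its first and last edges are distinct. They contribute at least $\eta_iL$ and $\eta_jL$, either as cycle weights or as shifts. The excess of a chord contributes a further $(1-\varepsilon)L$, which proves the claim.

Every side has weight between $(\ell-\varepsilon)L$ and $\ell L+O(1)$, and $\ell<1-\varepsilon$. So the sides are the unique geodesics between consecutive corners, and the quadruple determines the labelled cycle. By (A.7), both diagonals are at least $(\ell+a-2\varepsilon)L$. Hence $\Delta(x)\ge(a-2\varepsilon)L-O(1)$, and Lemma A.2 proves (L).

This completes the proofs of Theorems 3.2 and 3.1. ∎

### A.6 Proof of Theorem 3.3

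By (2.1), the estimator equals $\hat\delta+o(L)$. In both models, whp $|X|=\Theta(n)$.

For part 1, the case $\kappa=4$ follows from $\hat\delta\le\delta_X$. Otherwise fix $a$ with $I^{-1}(\kappa)<a<a_*$. A quadruple of positive defect has four distinct points, by Lemma A.1. By Theorem 3.2,
$$\mathbb P(\hat\delta\ge aL\mid X,d)\le KN(a)(m/|X|)^4\to0\quad\text{in probability}.$$
Let $a\downarrow I^{-1}(\kappa)$ and use Theorem 3.1.

For part 2, the case $\kappa=0$ follows from part 1 and $\hat\delta\ge0$. Otherwise fix $0<a<I^{-1}(\kappa)$. Each batch contains a uniformly random ordered quadruple of distinct points, so
$$\mathbb P(\hat\delta<aL\mid X,d)\le\exp(-KN(a)/n^4)\to0\quad\text{in probability}.$$
Let $a\uparrow I^{-1}(\kappa)$ and combine with part 1.

For the last assertion, suppose that $Km^4\le n^\kappa$ along a subsequence, for some $\kappa<4$. Part 1 keeps the ratio bounded away from one along that subsequence. ∎

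### A.7 Proofs of Proposition 3.4 and Remark 3.5

*Proposition 3.4.* Let $w_0>0$ and $w_1\le\infty$ be the infimum and supremum of the support, and put $b=\min\{w_1,2w_0\}$. Write $\bar w_{uv}=\min\{w_{uv},2w_0\}$ for the truncated weights. Whp every pair is joined by a two-edge path of weight at most $2w_0+\varepsilon$, since each pair fails with exponentially small probability. Then $\bar w\le d\le\bar w+\varepsilon$, and so $\delta_X\le b-w_0+\varepsilon$.

With some fixed probability $p>0$, an ordered quadruple of distinct points has $\bar w\ge b-\varepsilon$ on both diagonals and $\bar w\le w_0+\varepsilon$ on all four sides. Its defect is then at least $b-w_0-3\varepsilon$. These events are independent for disjoint quadruples, so by Chebyshev's inequality whp they hold for a fraction at least $p/2$ of the quadruples. All batches miss them with probability at most $(1-p/2)^K\to0$. Thus whp $0\le\delta_X-\hat\delta\le4\varepsilon$, and (2.1) finishes the proof. ∎

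*Remark 3.5.* We use the coupling of [9]. Write $W=g(E)$, where $E$ is a standard exponential variable and $g$ is nondecreasing, with $g(t)/t\to1$ as $t\downarrow0$. By Lemma A.4(3), whp the geodesics for the weights $E$ use only edges with $E\le4L/n$. Hence $d_W\le(1+o(1))d_E$ uniformly. The geodesics for $W$ then use only edges with $W=o(1)$, and therefore with $E=o(1)$. This gives $d_E\le(1+o(1))d_W$.

After scaling by $n$, all defects in the two metrics differ by $o(L)$, uniformly. Theorem 3.2 transfers by the continuity of $I$, and Theorems 3.1 and 3.3 follow as before. ∎
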